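# From Special to Common: How Well a Crowd with Personalized Opinions Reveals Its Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized multi-attribute learning, each user's weight vector is the sum of a sparse common factor, a row-sparse attribute factor and a personal bias. The first two factors form the consensus. We ask how accurately the consensus can be learned when a fraction $\epsilon<1/2$ of the users have arbitrary biases and each user gives only $n$ labels. Guarantees from robust multi-task learning stop at error $\epsilon/\sqrt n$, however many users are recruited. We show that in the Gaussian linear model with $m$ users per attribute, the minimax error has order

$$\sqrt{\frac{D}{mn}}+\sqrt{\frac{\epsilon}{n}}\Big(\frac Dm\Big)^{1/4}+\frac{\epsilon}{\sqrt{L(n+L)}},\qquad L=\log(e+m\epsilon^2),$$

where $D$ is the effective dimension per attribute. The lower bound always holds. Under a standard sample size condition, the upper bound matches it outside one regime with many labels per user, where the gap is at most $\sqrt L$. For one attribute without sparsity, a polynomial-time algorithm attains the rate for every $n\ge1$. In particular, one label per user suffices for consistent and efficient estimation, even when 49% of the users disagree with the consensus.

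## Introduction

People who are asked whether a shoe is *formal* or *sporty* do not all apply the same criterion. Yang et al. (2018) model this by splitting each user's weight vector into a factor shared by everyone, a factor for the attribute, and a personal bias that vanishes for most users. The split is useful because labels are scarce: no single user can be learned alone, so the shared part has to come from the crowd. Their consistency statement, however, concerns the limit in which every user supplies unboundedly many labels.

This leaves two questions. 1) With few labels per user, how well does a large crowd determine its consensus? 2) Can that accuracy be reached efficiently?

For 1), biased users are the outlier tasks of Chen, Zhou and Ye (2011) and Gong, Ye and Zhang (2012). In dimension $d$, the bounds of Duan and Wang (2023) and Kim (2026) contain a term $\epsilon\sqrt{d/n}$. Tian, Li and Avella Medina (2026) show that broad families of regularized estimators incur this term. They reduce it to $\epsilon/\sqrt n$, up to logarithms and over a broad regime. That is optimal if outlier tasks may contain arbitrary data, but a biased user still follows a linear model.

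Two neighboring models show that such structure can help. For a scalar Gaussian mean with mean-shifted outliers, Kotekal and Gao (2024) obtain the contamination term $\epsilon/\sqrt L$. For regression with clean features and arbitrarily contaminated responses, Diakonikolas et al. (2026) obtain $\epsilon/\sqrt{\log(e+m\epsilon^2/d)}$.

For 2), the latter paper proves a statistical query lower bound against efficiently beating error $\epsilon$ in its model. Diakonikolas et al. (2025) give an efficient consistent estimator for the mean-shift model, where each sample is a noisy copy of a whole parameter vector. Algorithms for mixtures of regressions (Chen, Li and Song 2020; Cao, Qi and Wang 2026) need many more samples than components. Here each biased user may be a separate component.

This paper makes two contributions.

- We determine the minimax rate for the consensus in the three-factor model, apart from the gap described in Remark 1. The rate tends to zero as the crowd grows, for every fixed $n$.
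- For one attribute without sparsity, we attain the exact rate in polynomial time for every $n$. For example, take $n=1$, constant $\epsilon$ and $m=d\log^4d$. The rate is then $1/\log d$, whereas treating the biased responses as arbitrary gives $1/\sqrt{\log\log d}$.

## Methodology

We fix notation, formulate the model, describe the estimators and state their guarantees. All proofs are in the appendix.

### Notations

There are $A$ attributes, and $\operatorname{avg}$ denotes the average over $i\in[A]$. Vectors carry the Euclidean norm. For $V=[v_1,\dots,v_A]\in\mathbb R^{d\times A}$, we set $\langle V,V'\rangle=\operatorname{avg}\langle v_i,v_i'\rangle$ and $\|V\|^2=\langle V,V\rangle$. The orthogonal projection onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$, and $\mathcal V\ominus\mathcal V'$ is the orthogonal complement of $\mathcal V'$ in $\mathcal V$.

A number $\epsilon_0<1/2$ is fixed throughout. The positive constants $c,C$, and those hidden in $\asymp$ and $\lesssim$, depend only on $\epsilon_0$ and may change from line to line.

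### Model Formulation

User $j\in[m]$ of attribute $i\in[A]$ supplies

$$y^{(i,j)}=X^{(i,j)}w^{(i,j)}+\xi^{(i,j)},\qquad w^{(i,j)}=\theta+p^{(i)}+u^{(i,j)}.$$

The entries of all $X^{(i,j)}\in\mathbb R^{n\times d}$ and $\xi^{(i,j)}\in\mathbb R^n$ are independent $N(0,1)$. A known noise level $\sigma$ would multiply every error bound by $\sigma$. The parameters are deterministic and have the following structure.

- **Common factor.** $\theta$ has at most $s_\theta$ nonzero entries, where $0\le s_\theta\le d$.
- **Attribute factor.** $P=[p^{(1)},\dots,p^{(A)}]$ has at most $s_p$ nonzero rows, where $1\le s_p\le d$.
- **User factor.** In each attribute at most $\epsilon m$ users have $u^{(i,j)}\ne0$, where $\epsilon\le\epsilon_0$. We call them *dissenters* and the others *conformists*. The nonzero biases are arbitrary.

The *consensus* is $B^*=[b_1^*,\dots,b_A^*]$, where $b_i^*=\theta+p^{(i)}$. Let $\Theta$ be the set of all such matrices. The loss $\|\hat B-B^*\|^2$ is a conformist's excess prediction risk, averaged over attributes. The minimax error $\mathfrak R$ is the infimum of those $t$ for which some estimator satisfies $\mathbb P(\|\hat B-B^*\|\le t)\ge0.9$ for all admissible parameters. Estimators may use $s_\theta$, $s_p$ and $\epsilon$.

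With the convention $0\log(ed/0)=0$, define

$$D=s_p+\frac{s_\theta\log(ed/s_\theta)+s_p\log(ed/s_p)}{A},\qquad N=m\epsilon^2,$$

$$L=\log(e+N),\qquad L_1=\log\Big(e+\frac N{\min(n,D)}\Big),$$

$$\rho_0=\sqrt{\frac D{mn}}+\sqrt{\frac\epsilon n}\Big(\frac Dm\Big)^{1/4},\qquad \rho(\ell)=\rho_0+\frac\epsilon{\sqrt{\ell(n+\ell)}}.$$

The set $\Theta$ is a union of at most $e^{AD}$ subspaces of dimension at most $AD$.

Two properties of a single user's data drive the estimators. Fix a *center* $b\in\mathbb R^d$. Write $a=w-b$, and let $r=y-Xb=Xa+\xi$ be the residual.

**Proposition 1 (Directional Identity).** *For a unit vector $v$, let $T=\langle Xv,r\rangle/\|Xv\|^2$ and $a_\perp=a-\langle a,v\rangle v$. For $\omega>0$, put $\varphi(\omega)=\mathbb E\exp(-\omega^2/(2\chi_n^2))$. Then*

$$\mathbb E\sin(\omega T)=\zeta\sin(\omega\langle a,v\rangle),\qquad\text{where}\quad \varphi(\omega)e^{-\omega\|a_\perp\|^2}\le\zeta\le\varphi(\omega).$$

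*Moreover, $\varphi(\omega)\ge ce^{-3\ell/2}$ whenever $\ell>0$ and $\omega^2\le\ell(n+\ell)$.*

Put $R_0=2/(1-2\epsilon_0)$ and $\sigma_1=2R_0$.

**Proposition 2 (Bounded Images of the Users).**

*(i) Take a block of the user's labels, with design $X$. Add independent Gaussian noise to the residual to obtain $\tilde r$ with noise variance $\sigma_1^2$. Given $\tilde r$, the vector $z=X^\top\tilde r/\|\tilde r\|^2$ is Gaussian with covariance at most $I/\|\tilde r\|^2$ and mean*

$$\psi(a)=a/(\sigma_1^2+\|a\|^2).$$

*(ii) Take one label, with feature vector $x$ and residual $r$. For $\lambda>0$, let*

$$z=\frac{e^{\lambda^2/2}}{\lambda}\sin(\lambda r)\,x,\qquad M=\frac{e^{\lambda^2}}{2\lambda^2}\cos(\sqrt2\lambda r)(I-xx^\top).$$

*Then $\mathbb Ez=\psi(a)$ and $\mathbb EM=\psi(a)\psi(a)^\top$, where now $\psi(a)=ae^{-\lambda^2\|a\|^2/2}$.*

*(iii) We have $\|\psi\|\le1$ in (i) and $\|\psi\|\le1/\lambda$ in (ii). In (i), and in (ii) with $\lambda=1/\sigma_1$,*

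$$\langle\psi(a)-\psi(a'),a-a'\rangle\ge c\|a-a'\|^2\quad\text{for }\|a\|,\|a'\|\le R_0.$$

### Estimation Method

Proposition 1 gives a test that separates two very close candidates. Its error probability is too large to allow a search over all of $\Theta$. We therefore use the moments in Proposition 2 to reduce the set of candidates first.

The users of each attribute are split at random into five groups of size $\lfloor m/5\rfloor$. Each pilot, sketch or tournament below uses a fresh group, except that the loop in Algorithm 2 subdivides one group. Within the algorithms, $m$, $\epsilon_0$ and $\epsilon$ stand for $\lfloor m/5\rfloor$, $\epsilon_0'=(\epsilon_0+1/2)/2$ and $\min(6\epsilon,\epsilon_0')$. This changes the rates only by constant factors.

**Pilots.** Let $s=\min(d,s_\theta+s_p)$. The *pilot* $b_i^0$ minimizes the sum of absolute residuals of attribute $i$ over $s$-sparse vectors. For $A=1$ and $s=d$, the *refined pilot* adds to $b^0$ a robust mean of the users' vectors $X^\top(y-Xb^0)/n$, as specified in Lemma 1.

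**Sketches.** A *sketch* at a center $b$ is a pair $(\hat\mu,\hat S)$. It estimates the empirical mean $\mu$ and empirical covariance $S$ of the vectors $\psi_j=\psi(w_j-b)$ over a set of retained users. We use two kinds.

- The *block sketch* requires $n\ge2$. Apply Proposition 2(i) to two disjoint blocks of $n_0=\max(1,\lfloor n/3\rfloor)$ labels, obtaining $z_j$ and $z_j'$. Retain the users with $\|\tilde r\|^2\ge n_0$ in both blocks. Then $\hat\mu$ is the mean of the $z_j$, and $\hat S$ is the symmetrized empirical cross-covariance of $z_j$ and $z_j'$.
- The *one-label sketch* retains everyone and applies Proposition 2(ii). Then $\hat\mu$ is the mean of the $z_j$, and $\hat S$ is the mean of the $M_j$ minus $\hat\mu\hat\mu^\top$.

The *basic sketch* is the block sketch if $n\ge2$, and the one-label sketch with $\lambda=1/\sigma_1$ if $n=1$.

**Matches.** To compare $b$ with $b'$ in one attribute, let $\delta=\|b-b'\|$. Compute each user's $T_j$ with center $(b+b')/2$ and direction $(b-b')/\delta$. Let $C_1$ be a large constant, and put

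$$\eta=\max\big(\epsilon,\ \epsilon_0\delta\sqrt{n/C_1}\big),\qquad\omega=2\pi\eta/\delta.$$

The score is $\sum_j\operatorname{sign}T_j$ if $n\delta^2\ge C_1$, and $\sum_j\sin(\omega T_j)$ otherwise. The attribute votes for $b$ if the score is positive. A matrix $B$ *beats* $B'$ if the attributes voting for it carry more than half of $\sum_i\|b_i-b_i'\|^2$. Two matrices cannot beat each other.

**Tournaments.** A *tournament* on a bounded set $F$ at resolution $\bar\rho$ uses $t$-nets $\mathcal N_t\subset F$ and a large constant $\Lambda$. Start at any point of $F$. Let $t=2^k\bar\rho$ decrease from above the diameter of $F$ down to $\bar\rho$. At scale $t$, the candidates are the points of $\mathcal N_t$ within $(2\Lambda+6)t$ of the current point. Move to a candidate that beats every candidate at distance at least $\Lambda t$ from itself, if there is one. The final point is the winner.

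> **Algorithm 1 (three-factor model).**
>
> 1. Compute the pilots $B^0=[b_1^0,\dots,b_A^0]$.
> 2. Compute the basic sketch $(\hat\mu_i,\hat S_i)$ at each $b_i^0$, and put $\hat q(V)=\operatorname{avg}|v_i^\top\hat S_iv_i|^{1/2}$. Apply $\psi$ to matrices column by column. Let $F$ consist of those $B\in\Theta$ with $\max_i\|b_i-b_i^0\|\le R_0$ and
> $$|\langle V,\psi(B-B^0)-\hat\mu\rangle|\le C\big(\sqrt\epsilon\,\hat q(V)+\rho_0\|V\|\big)\quad\text{for all }V\in\Theta-\Theta.$$
> 3. Return the winner of a tournament on $F$ at resolution $C\rho(L_1)$. If $F$ is empty, return $0$.

Algorithm 1 is an exhaustive search. The efficient version replaces $F$ by an affine subspace of dimension $O(L)$.

Given a sketch and a subspace $\mathcal V$, let $\mathcal V_K$ be the span of the $K$ leading eigenvectors of $\hat S$ compressed to $\mathcal V$, with $\mathcal V_K=\mathcal V$ if $K\ge\dim\mathcal V$. Put $\mathcal W_K=\mathcal V_K+\operatorname{span}(\Pi_{\mathcal V}\hat\mu)$. A tournament on $b+\mathcal W$ is restricted to a ball around $b$ whose radius is a constant upper bound for $\|b-b^*\|$.

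For $n\ge3$, a *screen* with parameters $\mathcal V$ and $\kappa\in(0,1]$ uses a third block of $n_0$ labels. Let $k'=\min(n_0,\dim\mathcal V)$ and $Q=\|\Pi_{X\mathcal V}r\|^2$. The user passes with probability $\min(1,h)$, where

$$h=\exp\Big(-\frac\kappa2\Big(Q-\frac{k'}{1+\kappa}\Big)\Big).$$

> **Algorithm 2 ($A=1$, $s_p=d$).** Write $\rho=\rho(L)$, and let $C_2$ be a large constant.
>
> 1. Compute the pilot $b^0$. If $m\le C_2d$, return the refined pilot. Otherwise raise $\epsilon$ to $\max(\epsilon,\epsilon_0\sqrt{C_2d/m})$ and update $N$, $L$ and $\rho$.
> 2. If $n\le L$:
>    - Compute the basic sketch at $b^0$, with $\mathcal V=\mathbb R^d$. Let $b^1$ win a tournament on $b^0+\mathcal W_{\lceil L\rceil}$ at resolution $C(\rho+L^{-1/2})$. Reset $\mathcal V:=\mathcal W_{\lceil L^2\rceil}$.
>    - Compute the one-label sketch at $b^1$ with $1/\lambda=C(\rho+L^{-1/2})$. For this sketch and the new $\mathcal V$, set $\mathcal W:=\mathcal W_{\lceil L\rceil}$.
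> 3. If $n>L$, let $b^1$ be the refined pilot. Set $\mathcal V=\mathbb R^d$, $g=0$, $k_0=\lceil L/8\rceil$ and $d_*=\max(d,\sqrt N)$. While $k:=\dim\mathcal V>k_0$:
>    - Draw $m_k=\lceil cm(k/d_*)^{1/4}\rceil$ unused users at random. With center $b^1$, screen them with $\kappa=(k_0/k)^{3/4}$ and compute the block sketch of those who pass.
>    - Add $\Pi_{\mathcal V\ominus\mathcal V_{\lceil k/2\rceil}}\hat\mu$ to $g$, and set $\mathcal V:=\mathcal V_{\lceil k/2\rceil}$.
>
>    After the loop, set $\mathcal W:=\mathcal V+\operatorname{span}(g)$.
> 4. Return the winner of a tournament on $b^1+\mathcal W$ at resolution $C\rho$.

Several ingredients come from earlier work.

- Spectral reduction followed by a low-dimensional search, and halving the dimension with Gaussian weights, are due to Diakonikolas et al. (2025) in the mean-shift model.
- The sine test combines the Fourier approach of Kotekal and Gao (2024) with the observation of Diakonikolas et al. (2026) that large features are especially informative.
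- The sketches use inverse regression and principal Hessian directions (Li 1991, 1992), and the product of two blocks (Kong et al. 2020). Related bounded label weights appear in Cao, Qi and Wang (2026).
- Estimation by pairwise tests follows Le Cam and Birgé (Birgé 1983).

### Theoretical Analysis

The upper bounds require each attribute to have as many labels in total as ordinary sparse regression needs. No condition is placed on $n$ alone.

**Assumption 1.** *For a sufficiently large $C_0=C_0(\epsilon_0)$, we have $m\ge C_0\log(2A)$ and $mn\ge C_0s\log(ed/s)$.*

This assumption implies $\rho(\ell)\le C$ for $\ell\ge1$.

**Theorem 1 (Lower Bound).** *For all values of the parameters, $\mathfrak R\ge c\rho(L)$.*

**Theorem 2 (Upper Bound).** *Under Assumption 1, Algorithm 1 satisfies $\|\hat B-B^*\|\le C\rho(L_1)$ with probability at least $0.9$. Consequently, if $N\le D$ or $\min(n,D)\le N^{0.9}$, then*

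$$\mathfrak R\asymp\sqrt{\frac{D}{mn}}+\sqrt{\frac{\epsilon}{n}}\Big(\frac Dm\Big)^{1/4}+\frac{\epsilon}{\sqrt{L(n+L)}}.\tag{1}$$

**Theorem 3 (Polynomial Time).** *Let $A=1$ and $s_p=d$, so that $D\asymp d$. Under Assumption 1, Algorithm 2 satisfies $\|\hat b-b^*\|\le C\rho(L)$ with probability at least $0.9$. It uses $(mnd)^{C}$ real-arithmetic operations and calls to linear programming and eigendecomposition routines. Thus (1) holds in this case for every $n\ge1$.*

**Remark 1.** If $n\le D^{0.9}$, one of the two conditions in Theorem 2 always holds. The exponent $0.9$ can be replaced by any constant below one. For the general three-factor model, the only unresolved regime is $N^{0.9}<D<N$ together with $n>N^{0.9}$. There our bounds differ by a factor of at most $C\sqrt L$.

**Remark 2.** The first term of (1) is the rate without dissenters (compare Lounici et al. 2011). It dominates exactly when $\epsilon m\lesssim\sqrt{mD}$, so up to that many dissenters cost nothing. The second term comes from dissenters who cancel the conformists' first moment; a similar exponent occurs for two-component Gaussian mixtures (Wu and Zhou 2021). The third term has order $\epsilon/L$ throughout $1\le n\le L$, and order $\epsilon/\sqrt{nL}$ for larger $n$. Learning more attributes jointly lowers $D$ towards $s_p$, but does not lower the third term.

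## Conclusion

Personal biases do not impose an error floor on the consensus in the Gaussian three-factor model. Their cost is given by (1), down to a single label per user. For one attribute without sparsity, the optimal accuracy is attainable in polynomial time. Our proofs use Gaussian features, real-valued responses and a known common noise level. Binary labels, efficient algorithms under sparsity, and the gap in Remark 1 are not settled here.

## Appendix

### Proof of Propositions

We repeatedly use $\mathbb P(\chi_k^2\ge k)\ge c$, which holds for all $k\ge0$.

**Proof of Proposition 1.** Given $Xv$, the variable $T$ is Gaussian with mean $\langle a,v\rangle$ and variance $(1+\|a_\perp\|^2)/\|Xv\|^2$. So the identity holds with $\zeta=\mathbb EY^{1+\|a_\perp\|^2}$, where $Y=\exp(-\omega^2/(2\chi_n^2))\le1$. This gives $\zeta\le\varphi(\omega)$, and Jensen's inequality gives $\zeta\ge\varphi(\omega)^{1+\|a_\perp\|^2}$. Now $\varphi(\omega)$ increases with $n$, and for $n=1$ it is the Cauchy characteristic function $e^{-\omega}$. This proves the lower bound on $\zeta$.

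If $\omega^2\le\ell(n+\ell)$, then

$$\varphi(\omega)\ge e^{-\ell/2}\,\mathbb P(\chi^2_{n-1}\ge n-1)\,\mathbb P(\chi_1^2\ge1+\ell)\ge ce^{-3\ell/2}.\qquad\square$$

**Proof of Proposition 2.** (i) Given $\tilde r$, the rows of $X$ are independent Gaussians. Row $l$ has mean $\tilde r_l\psi(a)$ and covariance $I-aa^\top/(\sigma_1^2+\|a\|^2)$.

(ii) Let $f(t)=e^{-t^2(1+\|a\|^2)/2}$. Gaussian integration by parts gives

$$\mathbb E[\sin(tr)x]=tf(t)a,\qquad \mathbb E[\cos(tr)(I-xx^\top)]=t^2f(t)aa^\top.$$

Take $t=\lambda$ and $t=\sqrt2\lambda$, respectively.

(iii) The norm bounds are immediate. The Jacobians are symmetric, with least eigenvalues $(\sigma_1^2-\|a\|^2)/(\sigma_1^2+\|a\|^2)^2$ and $(1-\lambda^2\|a\|^2)e^{-\lambda^2\|a\|^2/2}$. Both are at least $c$ on the stated ball. $\square$

### Proof of the Main Results

Call an event *likely* if its probability, given the earlier steps, is at least $0.999$. Each upper bound uses fewer than 100 likely events. By Hoeffding's inequality for sampling without replacement and Assumption 1, it is likely that every group has dissenter fraction at most $\min(6\epsilon,\epsilon_0')$. In Lemmas 1–6 and the proofs of Theorems 2 and 3, we condition on such a split and use the renamed $m,\epsilon,\epsilon_0$.

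**Lemma 1.** *(a) It is likely that $\max_i\|b_i^0-b_i^*\|\le R_0$. (b) For $A=1$ and $s=d$, it is likely that the refined pilot has error at most $C\sqrt{(1+d/m)/n}$.*

*Proof.* (a) Fix an attribute. Let $G(v)$ be the mean absolute residual at $b^*+v$ minus that at $b^*$. A conformist's label contributes $\sqrt{2/\pi}(\sqrt{1+\|v\|^2}-1)$ in expectation. A dissenter's label contributes at least $-\sqrt{2/\pi}\|v\|$. Hence, when $\|v\|=R_0$,

$$\mathbb EG(v)\ge\sqrt{2/\pi}\big((1-2\epsilon_0)R_0-1\big)=\sqrt{2/\pi}.$$

Between $v$ and $v'$, each summand changes by at most $|\langle x,v-v'\rangle|$. So $G-\mathbb EG$ has sub-Gaussian increments of size $C\|v-v'\|/\sqrt{mn}$. By Dudley's tail bound (Vershynin 2018, Theorem 8.1.6), with probability at least $1-2e^{-t}$,

$$|G(v)-\mathbb EG(v)|\le CR_0\sqrt{\frac{s\log(ed/s)+t}{mn}}$$

for all $2s$-sparse $v$ of norm $R_0$. Take $t=\log(2000A)$. By Assumption 1, it is likely that $G>0$ on this set in every attribute. Since $G$ is convex and $G(0)=0$, no minimizer has error above $R_0$.

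(b) We use the filter of Zhu, Jiao and Steinhardt (2020), which has the following guarantee. Suppose a subset containing a fraction at least $1-\epsilon_1$ of the input points has empirical covariance at most $\varsigma^2I$, where $\epsilon_1<1/2$ and $\varsigma$ are given. Then the filter returns, in polynomial time, a point within $C(\epsilon_1)\varsigma$ of that subset's mean.

Let $\Delta=b^*-b^0$. Consider the conformists with

$$\Big|\frac{\|r\|^2}{n(1+\|\Delta\|^2)}-1\Big|\le\frac C{\sqrt n}.$$

By the inequalities of Chebyshev and Markov, with probability at least $0.9995$ they form a fraction at least $1-\epsilon_1$ of the group, where $\epsilon_1=(\epsilon_0+1/2)/2$.

Given the residuals, their vectors $X^\top r/n-\Delta$ are independent Gaussians. Each has mean of norm at most $C/\sqrt n$ and covariance at most $CI/n$. By the standard operator norm bound for Gaussian matrices, their empirical second moment is at most $C(1+d/m)I/n$ with probability at least $0.9995$. This bounds both their covariance and their mean, so the filter gives the claim. $\square$

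For a block sketch, we condition on the residuals $\tilde r$ and on the outcome of any screen. The retained set, $\mu$ and $S$ are then fixed. Put $\nu=n^{-1/2}$ for a block sketch and $\nu=e^{\lambda^2/2}/\lambda$ for a one-label sketch. Define the seminorm $q(V)=\operatorname{avg}(v_i^\top S_iv_i)^{1/2}$.

**Lemma 2.** *Suppose each attribute has a sketch with at least $m'$ retained users. Let $k\ge1$, and let $\mathcal K\subset\mathbb R^{d\times A}$ be a fixed union of at most $e^{Ak}$ subspaces of dimension at most $Ak$. Put $\gamma=\sqrt{k/m'}$ and $\tau=C_3\nu(\sqrt\gamma+\gamma)$, with $C_3$ a large constant. With probability at least $1-10^{-3}e^{-k}$, every $V\in\mathcal K$ satisfies*

$$|\langle V,\hat\mu-\mu\rangle|\le C\nu\gamma\|V\|,\tag{2}$$

$$|\hat q(V)-q(V)|\le\operatorname{avg}|v_i^\top(\hat S_i-S_i)v_i|^{1/2}\le\tfrac12\big(q(V)+\tau\|V\|\big).\tag{3}$$

*Proof.* First fix one attribute, vectors $v,v'$ and a number $t\ge1$. Write $g=\sqrt{t/m'}$ and $\|v\|_S^2=v^\top Sv$. We claim that, with probability at least $1-Ce^{-t}$,

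$$\begin{aligned}|\langle v,\hat\mu-\mu\rangle|&\le C\nu g\|v\|,\\ |v^\top(\hat S-S)v'|&\le C\nu g\big(\|v\|_S\|v'\|+\|v\|\|v'\|_S\big)+C\nu^2(g+g^2)\|v\|\|v'\|.\end{aligned}\tag{4}$$

It suffices to treat exactly $m'$ users.

For a block sketch, stack the $z_j$ and the $z_j'$ as the rows of $\Psi+E$ and $\Psi+E'$. Here $\Psi$ has rows $\psi_j$. The rows of $E$ and $E'$ are independent centered Gaussians with covariance at most $C\nu^2I$, which gives the first bound. Let $H_0$ be the centering projection on $\mathbb R^{m'}$. Before symmetrization,

$$m'v^\top(\hat S-S)v'=(\Psi v)^\top H_0E'v'+(Ev)^\top H_0\Psi v'+(Ev)^\top H_0E'v'.$$

The first two terms are Gaussian, and $\|H_0\Psi v\|^2=m'\|v\|_S^2$. The third is Gaussian given $E$, and $\|Ev\|\le C\nu\|v\|(\sqrt{m'}+\sqrt t)$ except with probability $e^{-t}$. This proves (4) for a block sketch.

For a one-label sketch, $\langle v,z_j\rangle$ has sub-Gaussian norm at most $C\nu\|v\|$, and $v^\top M_jv'$ has sub-exponential norm at most $C\nu^2\|v\|\|v'\|$. Also $\|\mu\|\le1/\lambda\le\nu$, which controls $\hat\mu\hat\mu^\top-\mu\mu^\top$. The inequalities of Hoeffding and Bernstein give (4).

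Now fix $V,V'$. Let $t_i\ge1$ be the least $t$ for which (4) holds with $v_i,v_i'$, and let $g_i=\sqrt{t_i/m'}$. The $t_i$ are independent and $\mathbb Ee^{t_i/2}\le C$. Hence $\operatorname{avg}g_i^2\le C\gamma^2$ except with probability $e^{-20Ak}$. On this event, Cauchy–Schwarz gives (2) for $V$. It also gives

$$\begin{aligned}\mathcal E(V,V')&:=\operatorname{avg}|v_i^\top(\hat S_i-S_i)v_i'|^{1/2}\\&\le C\Big(\sqrt{\nu\gamma\,q(V)\|V'\|}+\sqrt{\nu\gamma\,q(V')\|V\|}+\nu\sqrt{(\gamma+\gamma^2)\|V\|\|V'\|}\Big).\end{aligned}$$

If $V,V'$ lie in the unit ball of the norm $q(\cdot)+\tau\|\cdot\|$, the right side is at most $1/4$ for large $C_3$.

In each subspace, take a $1/16$-net of this unit ball with at most $33^{Ak}$ points. Apply a union bound over pairs of net points and over subspaces. The function $\mathcal E$ is subadditive and homogeneous of degree $1/2$ in each argument. Its supremum $\mathcal E^*$ over the ball therefore satisfies $\mathcal E^*\le1/4+\mathcal E^*/2$. Thus $\mathcal E^*\le1/2$, which is the second inequality in (3). The first inequality is elementary. Euclidean $1/2$-nets extend (2) to $\mathcal K$. $\square$

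Write $\psi^*$ for the common value of $\psi_j$ among the conformists of an attribute.

**Lemma 3.** *Suppose a sketch retains $m'$ users, among whom the ratio of dissenters to conformists is at most $C\epsilon$. For every vector $v$ and subspace $\mathcal V$,*

$$\langle v,\psi^*-\mu\rangle^2\le C\epsilon\,v^\top Sv,\qquad\operatorname{tr}(\Pi_{\mathcal V}S)\le\frac1{m'}\sum_{\text{retained dissenters}}\|\Pi_{\mathcal V}(\psi_j-\psi^*)\|^2.\tag{5}$$

*If $A=1$ and (2)–(3) hold on $\mathcal V$, then for every $K\ge1$,*

$$\|\Pi_{\mathcal V\ominus\mathcal V_K}(\psi^*-\hat\mu)\|^2\le\frac{C\epsilon\operatorname{tr}(\Pi_{\mathcal V}S)}K+C\nu^2(\epsilon\gamma+\gamma^2).\tag{6}$$

*Proof.* Let there be $m_0$ conformists and $m_1$ dissenters. The numbers $\langle v,\psi_j-\mu\rangle$ sum to zero, so Cauchy–Schwarz gives

$$m_0^2\langle v,\psi^*-\mu\rangle^2\le m_1m'\,v^\top Sv.$$

This is the first part of (5). The second part holds because the mean minimizes the sum of squared distances.

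Squaring (3) gives $\hat S\preceq\frac32S+\frac12\tau^2I$ and $S\preceq2\hat S+\tau^2I$ on $\mathcal V$. The first inequality bounds the $(K+1)$st eigenvalue of $\hat S$ on $\mathcal V$ by $\frac32\operatorname{tr}(\Pi_{\mathcal V}S)/K+\frac12\tau^2$. By the second, every unit $v\in\mathcal V\ominus\mathcal V_K$ has

$$v^\top Sv\le3\operatorname{tr}(\Pi_{\mathcal V}S)/K+2\tau^2.$$

Now apply (5) and (2). $\square$

A basic sketch retains each conformist independently with probability at least $c$. By Chernoff's bound, it is likely that every attribute retains at least $cm$ conformists. Lemma 3 then applies, with

$$m'\ge cm,\qquad\nu\le C/\sqrt n,\qquad\operatorname{tr}S_i\le C\epsilon.\tag{7}$$

**Lemma 4.** *Let $\dim\mathcal V=k$, and let $\pi(a)$ be the probability of passing the screen. There is a number $Z\ge e^{-\kappa^2k/2}$, depending only on $\kappa$ and $k'$, such that for $\psi$ as in Proposition 2(i),*

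$$cZe^{-n_0\|a\|^2/2}\le\pi(a)\le Z,\qquad\pi(a)\|\Pi_{\mathcal V}\psi(a)\|^2\le\frac{8Z}{\kappa n_0}.$$

*Proof.* Write $a_1=\Pi_{\mathcal V}a$, $a_2=a-a_1$ and $\varsigma^2=1+\|a_2\|^2$. Given $X\Pi_{\mathcal V}$, the projected residual is a $k'$-dimensional Gaussian with mean $Xa_1$ and covariance $\varsigma^2I$. Integrating first over this Gaussian and then over $Xa_1$ gives

$$\mathbb Eh=Z\Big(1+\frac{\kappa\|a_2\|^2}{1+\kappa}\Big)^{-k'/2}\Big(1+\frac{\kappa\|a_1\|^2}{1+\kappa\varsigma^2}\Big)^{-n_0/2},$$

where $Z=e^{\kappa k'/(2+2\kappa)}(1+\kappa)^{-k'/2}\ge e^{-\kappa^2k'/2}$.

Put $x=\|a_1\|^2/(1+\|a\|^2)\le1$. Then

$$\pi(a)\le\mathbb Eh\le Z(1+\kappa x/2)^{-n_0/2}\le Ze^{-\kappa n_0x/8}.$$

Since $\|\Pi_{\mathcal V}\psi(a)\|^2\le x$, both upper bounds follow.

For the lower bound, $\pi(a)\ge\mathbb E[h\mathbf 1\{Q\ge k'/(1+\kappa)\}]$. Tilting the conditional law of the projected residual by $h$ gives a Gaussian with covariance $\varsigma^2I/(1+\kappa\varsigma^2)\succeq I/(1+\kappa)$. A noncentral chi-square variable dominates a central one, so the event has tilted probability at least $\mathbb P(\chi^2_{k'}\ge k')\ge c$. Hence $\pi(a)\ge c\,\mathbb Eh\ge cZe^{-n_0\|a\|^2/2}$. $\square$

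In the next two lemmas $R$ is a constant, and the other constants may depend on it.

**Lemma 5.** *There is a constant $\Lambda_0$ such that the following holds for all $\ell>0$. Suppose $\delta=\|b-b'\|>0$ satisfies*

$$\frac{2\pi\epsilon}{\sqrt{\ell(n+\ell)}}\le\delta\le R,\qquad\|b-b^*\|\le\frac\delta{\Lambda_0}.$$

*Then the attribute votes for $b$ except with probability $\exp(-cmn\delta^2e^{-3\ell})$.*

*Proof.* Take $\Lambda_0\ge\max(4,R)$. For a conformist, $|\langle a,v\rangle-\delta/2|\le\delta/\Lambda_0$ and $\|a_\perp\|\le\delta/\Lambda_0\le1$.

Suppose $n\delta^2\ge C_1$. A conformist has $T_j\le0$ with probability at most

$$\mathbb Ee^{-\delta^2\chi_n^2/64}=(1+\delta^2/32)^{-n/2}\le e^{-cn\delta^2}.$$

A wrong vote requires at least $(1/2-\epsilon_0)m$ such conformists. Its probability is at most $2^me^{-cmn\delta^2}$, and a large $C_1$ absorbs the factor $2^m$.

Suppose $n\delta^2<C_1$, so that $\eta\le\epsilon_0$. For large $\Lambda_0$, a conformist has $\pi\eta(1-2/\Lambda_0)\le\omega\langle a,v\rangle\le\pi/2$ and $\omega\|a_\perp\|^2\le\pi R/\Lambda_0^2$. By Proposition 1, each dissenter contributes at least $-\varphi(\omega)$ in expectation. Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, the expected score is at least

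$$m\eta\,\varphi(\omega)\Big[2(1-\epsilon_0)(1-2/\Lambda_0)e^{-\pi R/\Lambda_0^2}-1\Big]\ge cm\eta\,\varphi(\omega).$$

By Hoeffding's inequality, the vote is wrong with probability at most $\exp(-cm\eta^2\varphi(\omega)^2)$. Here $\eta^2\ge cn\delta^2$. If $C_1\ge\pi^2$, then $\omega^2\le\max(\ell(n+\ell),n)$, so Proposition 1 gives $\varphi(\omega)^2\ge ce^{-3\ell}$. $\square$

**Lemma 6.** *Let $F$ be a fixed set that contains a point within $\bar\rho$ of $B^*$, and suppose $\max_i\|b_i-b_i'\|\le R$ for all $B,B'\in F$. Let $H\ge1$. Suppose that for all $t\ge\bar\rho$ and $u\ge2$, every ball of radius $ut$ contains at most $u^{AH}$ points of $\mathcal N_t$. If, for some $\ell>0$,*

$$\bar\rho\ge\frac{\epsilon}{\sqrt{\ell(n+\ell)}},\qquad mn\bar\rho^2\ge He^{3\ell},\tag{8}$$

*then it is likely that the winner lies within $C\bar\rho$ of $B^*$.*

*Proof.* At scale $t=2^k\bar\rho$, fix $B^\circ\in\mathcal N_t$ within $2t$ of $B^*$. Consider $B'\in\mathcal N_t$ with $\delta=\|B^\circ-B'\|\ge\Lambda t$, and let $\delta_i=\|b_i^\circ-b_i'\|$.

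Call attribute $i$ regular if $\delta_i\ge\max(\Lambda_0\|b_i^\circ-b_i^*\|,2\pi\bar\rho)$. The other attributes contribute at most $(4\Lambda_0^2+4\pi^2)t^2$ to $\operatorname{avg}\delta_i^2$, which is at most $\delta^2/4$ for large $\Lambda$. So if $B^\circ$ does not beat $B'$, there is a set of regular attributes with $\sum\delta_i^2\ge A\delta^2/4$ that all vote wrongly. By Lemma 5, independence and (8), this has probability at most

$$2^A\exp(-cAmn\delta^2e^{-3\ell})\le2^A\exp(-cAH\Lambda^24^k).$$

At most $(4\Lambda+12)^{AH}$ net points lie within $(4\Lambda+12)t$ of $B^\circ$. For large $\Lambda$, the sum of the failure probabilities over these points and over $k\ge0$ is below $10^{-3}$.

Suppose no failure occurs. We show by induction that at the start of scale $t$ the current point is within $2(\Lambda+2)t$ of $B^*$. This holds at the first scale. Given it, $B^\circ$ is a candidate and all candidates lie within $(4\Lambda+12)t$ of $B^\circ$. So $B^\circ$ is an allowed move. A candidate at distance at least $\Lambda t$ from $B^\circ$ is not an allowed move, because $B^\circ$ beats it. The new point is therefore within $(\Lambda+2)t$ of $B^*$. $\square$

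For the lower bound, fix a unit vector $v$. Given a compactly supported finite signed measure $G$ on $\mathbb R$, let $f_G$ be the $G$-mixture of the likelihood ratios of one user with $w=tv$ against $w=0$. Let $\mathbb E_0$ denote expectation under $w=0$.

**Lemma 7.** *We have $\mathbb E_0f_G^2=\sum_{j\ge0}h_j\big(\int t^j\,dG\big)^2$, where $h_0=1$ and, for $j\ge1$,*

$$h_j\le\min\{(2n)^j,\ (e(n/j+2))^j\}.$$

*Proof.* Given $X$, the product of the likelihood ratios at $t$ and $t'$ has mean $\exp(tt'\|Xv\|^2)$. Expanding the exponential and integrating over $t,t'$ gives a series with nonnegative terms. Taking the expectation over $X$ gives the identity with

$$h_j=\mathbb E\|Xv\|^{2j}/j!=\prod_{l=0}^{j-1}\frac{n+2l}{l+1}.$$

Each factor is at most $2n$. The second bound follows from $j!\ge(j/e)^j$. $\square$

**Proof of Theorem 1.** We treat the three terms of $\rho(L)$ separately.

The Varshamov–Gilbert bound gives three $c$-separated families in $\Theta$ whose members have unit columns:

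- Matrices with $P=0$ and sparse $\theta$, with log-cardinality at least $cs_\theta\log(ed/s_\theta)$. This family is omitted if $s_\theta=0$.
- Matrices with $\theta=0$ and equal $s_p$-sparse columns, with log-cardinality at least $cs_p\log(ed/s_p)$.
- Matrices with entries $\pm s_p^{-1/2}$ on $s_p$ fixed rows, with log-cardinality at least $cAs_p$.

The largest family $\mathcal P$ has $|\mathcal P|\ge2$ and $\log|\mathcal P|\ge cAD$.

We use Fano's method in the form of Tsybakov (2009, Theorem 2.5). Suppose that each $V\in\mathcal P$ is assigned a mixture of admissible laws with consensus $\tau V$. Suppose also that each mixture has Kullback–Leibler divergence at most $0.01\log|\mathcal P|$ from the law with all weights zero. Then every estimator has error at least $c\tau$ with probability at least $0.4$ for some admissible parameter.

*First term.* Without dissenters the divergence is $Amn\tau^2/2$. This permits $\tau=c\sqrt{D/(mn)}$.

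*Second term.* If $N\le D$, the first term dominates the other two. If $N>D$ and $D$ is bounded by a constant, the third term dominates the second, since $N^{-1/4}\le C/L$ and $L(n+L)\le2nL^2$. So assume that $N>D$ and that $D$ exceeds a large constant.

Let $\eta=\epsilon/2$ and $\tau=c_1\sqrt{\epsilon/n}\,(D/m)^{1/4}$. Then $\tau\le c_1\epsilon/\sqrt n$. Give the users of attribute $i$ independent weights $tv_i$, where

$$t\sim G=(1-\eta)\delta_\tau+\eta\,\delta_{-\tau(1-\eta)/\eta}.$$

This law has mean zero, and its $j$th moment is at most $2\eta(\tau/\eta)^j$ in absolute value. For small $c_1$, Lemma 7 gives

$$\mathbb E_0f_G^2-1\le4\eta^2\sum_{j\ge2}(2n\tau^2/\eta^2)^j\le32n^2\tau^4/\eta^2=128c_1^4D/m.$$

Condition each attribute on having at most $\epsilon m$ dissenters. By Markov's inequality this event has probability at least $1/2$, so conditioning at most doubles the attribute's likelihood ratio. The divergence is at most the logarithm of the second moment of that ratio. The total divergence is thus at most $A(\log4+128c_1^4D)\le0.01\log|\mathcal P|$.

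*Third term.* We match moments by duality, as in Lepski, Nemirovski and Spokoiny (1999). Assume $\epsilon>0$, and put

$$J=\lceil2L\rceil,\qquad\beta^2=\frac J{2e(n+2J)},\qquad\eta=\frac\epsilon{20},\qquad\tau=\frac{\eta\beta}{2J}\asymp\frac\epsilon{\sqrt{L(n+L)}}.$$

Let $f$ be a polynomial of degree at most $J$. Bernstein's polynomial inequality gives $|f'|\le(2J/\beta)\max_{[-\beta,\beta]}|f|$ on $[-\beta/2,\beta/2]$. Hence $|f(\tau)-f(0)|\le\eta\max_{[-\beta,\beta]}|f|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\Gamma$ on $[-\beta,\beta]$ with total variation norm at most $\eta$ and $\int f\,d\Gamma=f(\tau)-f(0)$ for all such $f$. Its positive and negative parts have the same mass $\eta_1\le\eta/2$. The probability measures

$$G_0=\frac{\delta_0+\Gamma^+}{1+\eta_1},\qquad G_1=\frac{\delta_\tau+\Gamma^-}{1+\eta_1}$$

have equal moments up to order $J$. For $j>J$, their $j$th moments differ by at most $2\eta\beta^j$, and $h_j\beta^{2j}\le2^{-j}$. The atom at zero gives $f_{G_0}\ge1/2$. So the chi-square divergence between the two laws of one user is at most

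$$2\,\mathbb E_0f_{G_1-G_0}^2\le8\eta^22^{-J}\le0.02/m.$$

By Pinsker's inequality, the laws of $m$ users are within total variation distance $0.1$. Conditioning on at most $\epsilon m$ dissenters moves each law by at most $1/20$. The conditioned laws are within distance $0.2$, and their consensuses are $0$ and $\tau v$.

Let $v$ be the first coordinate vector. Choose between the two conditioned laws by a fair coin, independently for each attribute. This uses only one row of $P$. Given any estimator, decode each coin by the nearer consensus. Each coin is decoded wrongly with probability at least $0.4$. Hence, with probability at least $1/4$, at least a fifth of the coins are wrong. On that event $\|\hat B-B^*\|\ge\tau/(2\sqrt5)$. $\square$

**Proof of Theorem 2.** Assume the likely events of Lemma 1(a), of (7), and of Lemma 2 with $\mathcal K=\Theta-\Theta$ and $k=2D$. Then $\nu\gamma+\sqrt\epsilon\,\tau\le C\rho_0$. By (5), (2) and (3), every $V\in\mathcal K$ satisfies

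$$|\langle V,\psi(B^*-B^0)-\hat\mu\rangle|\le C\sqrt\epsilon\,q(V)+C\nu\gamma\|V\|\le C\big(\sqrt\epsilon\,\hat q(V)+\rho_0\|V\|\big).$$

So $B^*\in F$.

Next we show that $F$ is small. Take $B,B'\in F$ and $V=B-B'$. Subtract their two constraints, and use Proposition 2(iii) and (3), to obtain

$$c\|V\|^2\le C\big(\sqrt\epsilon\,q(V)+\rho_0\|V\|\big).$$

Thus, for a large constant $C_4$,

$$\|V\|\ge C_4\rho_0\quad\Longrightarrow\quad\epsilon\operatorname{avg}v_i^\top S_iv_i\ge c\|V\|^4.\tag{9}$$

Let $t\ge C_4\rho_0$, and consider $J$ points of $F$ that are $t$-separated and lie in a ball of radius $2t$. If $\epsilon=0$, then $J\le1$ by (9). Otherwise apply the square root of the block-diagonal operator $\mathbf S=\bigoplus_iS_i$. By (9), the images are $ct^2/\sqrt\epsilon$-separated. Their Gaussian width is at most $2t\sqrt{\operatorname{tr}\mathbf S}\le Ct\sqrt{A\epsilon}$.

Sudakov's inequality (Vershynin 2018, Theorem 7.4.1) states that $J$ points with separation $\delta$ have Gaussian width at least $c\delta\sqrt{\log J}$. Therefore $\log J\le CA\epsilon^2/t^2$.

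A maximal $2t$-separated subset of $F$ is a $2t$-net. We can thus apply this bound at the scales $t,2t,4t,\dots$ and sum the resulting geometric series. It follows that every $t$-separated subset of $F$ has at most $\exp(CA\epsilon^2/t^2)$ points.

Let $\mathcal N_t$ be a maximal $t$-separated subset of $F$. Since $F\subset\Theta$, a volume argument also shows that a ball of radius $ut$ contains at most $(e(1+2u))^{AD}$ of its points. Take $\bar\rho=C_5\rho(L_1)$ with $C_5\ge\max(6,C_4)$. The counting hypothesis of Lemma 6 then holds with

$$H=C\min(D,1+\epsilon^2/\bar\rho^2)\le CL_1^2\min(n,D).$$

Set $\ell=L_1/6$. The first condition in (8) holds. Since $\min(n,D)e^{L_1}\le eD+N$,

$$He^{3\ell}\le CL_1^2e^{-L_1/2}(D+N)\le C\Big(D+\frac N{2L_1^2}\Big)\le Cmn\rho(L_1)^2.$$

These constants do not depend on $C_5$, so the second condition holds for large $C_5$. Lemma 6 gives the upper bound.

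Finally, if $N\le D$, then $\rho(L_1)\asymp\rho_0\asymp\rho(L)$. If $\min(n,D)\le N^{0.9}$, then $L_1\asymp L$. In both cases Theorem 1 gives (1). $\square$

**Proof of Theorem 3.** If $m\le C_2d$, Lemma 1(b) gives error at most $C\sqrt{d/(mn)}\le C\rho$. Otherwise, raising $\epsilon$ changes $\rho$ by at most a constant factor. Afterwards $N\ge\epsilon_0^2C_2d$. So we may assume that $N\ge d$ and that $N$ exceeds any required constant. In particular, $N\asymp e^L$.

*The tournaments.* Each tournament runs in an affine subspace of dimension $K\le L+2$. Let $\mathcal N_t$ consist of the points of the ball that lie on the lattice $(t/\sqrt K)\mathbb Z^K$, with origin at the center of the ball. Rounding coordinates toward zero shows that this is a $t$-net. By volume, a ball of radius $ut$ contains at most $u^{CK}$ lattice points when $u\ge2$.

We may therefore take $H=CL$ and $\ell=L/6$ in Lemma 6. Since $mn\rho^2\ge N/(2L^2)$, condition (8) holds at every resolution $\bar\rho\ge C\rho$.

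A tournament has $O(\log(mn))$ scales. Each scale has $e^{O(L)}=m^{O(1)}$ candidates, which can be listed coordinate by coordinate. The pilot is a linear program, and all other steps take polynomial time. It remains to prove that

$$\operatorname{dist}(b^*,b^1+\mathcal W)\le C\rho.\tag{10}$$

In each sketch below, $\psi^*=\alpha(b^*-b)$ for a scalar $\alpha\ge c$, where $b$ is the center. So the distance from $b^*-b$ to a linear subspace is at most a constant times the distance from $\psi^*$ to that subspace.

*Case $n\le L$.* Here $\epsilon/L\le\sqrt2\rho$. By (6) and (7), the basic sketch gives

$$\operatorname{dist}(b^*,b^0+\mathcal W_K)\le C(\rho_0+\epsilon/\sqrt K)\quad\text{for all }K.$$

Take $K=\lceil L\rceil$. By Lemma 6, $\|b^*-b^1\|\le C(\rho+L^{-1/2})=1/\lambda$, where we choose this constant to be at least 4. Then $c\le\lambda\le\sqrt L/4$, and the second sketch has $\alpha\ge e^{-1/2}$.

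Now take $K=\lceil L^2\rceil$. The new subspace $\mathcal V$ contains $b^1-b^0$, so

$$\|\Pi_{\mathcal V^\perp}(b^*-b^1)\|=\|\Pi_{\mathcal V^\perp}(b^*-b^0)\|\le C\rho.$$

Apply Lemmas 2 and 3 to the second sketch on $\mathcal V$. We have $\operatorname{tr}S\le4\epsilon/\lambda^2$, $\nu^2\le Ce^{L/16}$ and $\gamma^2\le C\epsilon^2L^2/N$. With $K=\lceil L\rceil$, the right side of (6) is at most

$$\frac{C\epsilon^2(\rho^2+1/L)}L+C\epsilon^2e^{L/16}\Big(\frac L{\sqrt N}+\frac{L^2}N\Big)\le C\rho^2.$$

Together with the bound on $\mathcal V^\perp$, this proves (10).

*Case $n>L$.* Here $n\ge3$ and $\epsilon^2/(nL)\le2\rho^2$. Lemma 1(b) gives $\|b^*-b^1\|\le C/\sqrt n$, and hence $\|\psi^*\|\le C/\sqrt n$.

Index the rounds by their dimensions $k$. These are deterministic, and each is at most $2/3$ of the previous one. There are $O(L)$ rounds, and $\sum_km_k\le m$ if the constant in $m_k$ is small. We have

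$$\kappa^2k=k_0^{3/2}k^{-1/2}\le k_0,$$

so $Z\ge cN^{-1/16}$ in Lemma 4. Since $d_*\le N\le\epsilon m$, it follows that $\epsilon Zm_k\ge c\sqrt N$.

By Chernoff's bound and Lemma 4, it is likely that in every round:

- at most $2\epsilon m_k$ dissenters are drawn;
- at least $cZm_k$ conformists are retained;
- at most $4\epsilon Zm_k$ dissenters are retained.

The failure probabilities $10^{-3}e^{-k}$ in Lemma 2 sum to less than $10^{-3}$. So it is likely that (6) holds in every round, with $K=\lceil k/2\rceil$. We now sum its two terms over the rounds.

For the first term, let

$$Y_k=\frac1{Zm_k}\sum_{\text{retained dissenters}}\|\Pi_{\mathcal V}(\psi_j-\psi^*)\|^2.$$

By (5), $\operatorname{tr}(\Pi_{\mathcal V}S)\le CY_k$. Given draws with at most $2\epsilon m_k$ dissenters, Lemma 4 gives $\mathbb EY_k\le C\epsilon/(\kappa n)$. By Markov's inequality, it is likely that

$$\sum_k\frac{\epsilon Y_k}k\le\frac{C\epsilon^2}n\sum_kk_0^{-3/4}k^{-1/4}\le\frac{C\epsilon^2}{nk_0}\le C\rho^2.$$

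For the second term, we claim that $\sqrt k/Z\le C\sqrt{d_*}$. If $k\ge k_0^3$, this holds because $Z\ge e^{-1/2}$. Otherwise $\sqrt k/Z\le Ck_0^{3/2}N^{1/16}\le CN^{1/4}\le C\sqrt{d_*}$. The value $\gamma_k$ of $\gamma$ in round $k$ therefore satisfies

$$\gamma_k^2\le\frac{Ck}{Zm_k}\le C\Big(\frac k{d_*}\Big)^{1/4}\frac{d_*}m.$$

Summing the geometric series gives

$$\frac1n\sum_k(\epsilon\gamma_k+\gamma_k^2)\le\frac Cn\Big(\epsilon\sqrt{\frac{d_*}m}+\frac{d_*}m\Big)\le C\rho_0^2+\frac{C\epsilon^2N^{-1/4}}n\le C\rho^2.$$

The subspaces discarded in different rounds are orthogonal, and $\psi^*$ is the same in all rounds. Hence $\|\Pi_{\mathcal V^\perp}\psi^*-g\|\le C\rho$ for the final $\mathcal V$. So $\psi^*$ is within $C\rho$ of $\mathcal W$, which proves (10). The last tournament then returns a point within $C\rho$ of $b^*$. $\square$
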